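# Design consistent random forests with small end nodes and sample-dependent splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toth and McConville (2024) proposed a random forest for data from an informative sample and proved it consistent under seven conditions. These require that end nodes hold many more than $\sqrt n$ observations, and that the partition leave the inclusion probabilities unchanged. The second requirement fails for their algorithm when the predictors are continuous.

We find the exact end-node sizes for which this forest is consistent. Suppose the design inflates variances by at most a factor $D$ and few units have very small inclusion probabilities. Then the forest with minimum end-node size $k$ is consistent for all such designs and all integrable responses if and only if $k/D\to\infty$ and $k/n\to0$. Nothing is assumed about the realized partition, the predictor distribution or the sampling fraction.

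We also give a convergence rate that is uniform in the number of trees, and show that its estimation term is sharp up to a logarithm.

**Key Words:** Design effect; Informative sampling; Nonparametric regression; Tree models; Universal consistency.

## 1. Introduction

Tree models have been applied to survey data since Morgan and Sonquist (1963), and averages of many trees (Breiman, 2001) are now a common tool for prediction. The target is the regression function $h(\mathbf x)=E_\xi[Y\mid\mathbf X=\mathbf x]$ of a super-population $\xi$. Under an informative design, each end node is given a survey-weighted mean. Such a mean is easy to analyze on a fixed domain. An end node, however, is chosen from the same sample that supplies its mean.

For independent observations this difficulty is well understood. Stone (1977) showed that $k$-nearest neighbor regression is universally consistent when $k\to\infty$ and $k/n\to0$. Data-dependent partitions are treated by Gordon and Olshen (1980), Lugosi and Nobel (1996) and Devroye, Györfi and Lugosi (1996). Forests are treated by Biau, Devroye and Lugosi (2008), Scornet (2016) and Bladt and Lemvig (2026), among others. These arguments use independence, which conditions on pairwise inclusion probabilities do not supply.

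For complex samples, the difficulty has been handled by assumption. Toth and Eltinge (2011) assume that conditioning on the partition barely changes the joint inclusion probabilities. Toth and McConville (2024), hereafter TM, assume that it does not change them at all. Their main result, Proposition 3.1, gives consistency of a forest with a fixed number of trees. It also assumes a fourth moment, shrinking boxes, end nodes much larger than $\sqrt n$ and a lower bound on the sampling fraction.

More recently, Zou, Matabuena and Kosorok (2025) prove consistency of a different forest, which estimates conditional distributions. Their conditions include a sampling fraction with a positive limit and closeness of the fitted partitions to those of the full population. Nalenz, Rodemann and Augustin (2024) study bias corrections for forests, and Dagdoug, Goga and Haziza (2023) use forests to estimate totals.

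In this article, we analyze the algorithm of TM with no assumption on the partition it produces, and obtain a necessary and sufficient condition for universal consistency. The key step is a design-based inequality. It shows that choosing the boxes from the sample costs at most a factor $\log(ek/D)$ over the usual bound for fixed boxes, whatever the sample size and dimension. To our knowledge, this inequality and the resulting characterization and rate are new.

Section 2 gives the conditions and the inequality for a single tree. Section 3 states the main result for forests. Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2. Tree models with sample-dependent partitions

For each $\nu$, the population $U=\{1,\dots,N\}$ carries independent draws $(Y_i,\mathbf X_i,\mathbf Z_i)$ from $\xi$, where $\mathbf X_i\in\mathbb R^d$ and $\mathbf Z_i$ holds design variables. The sample $S$ is drawn by a design that may depend on the entire population, responses included. Write $\delta_i=\mathbb I_{\{i\in S\}}$, $\pi_i=E_p[\delta_i]>0$ and $\pi_{ij}=E_p[\delta_i\delta_j]$.

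Let $n=n_\nu\to\infty$ be a nonrandom integer with $\sum_U\pi_i\le n\le N$. For a fixed-size design, take it to be the sample size. We usually omit the index $\nu$.

Predictions are evaluated at an independent draw $\mathbf X$ from $\xi$. The symbols $E$ and $\Pr$ refer to all sources of randomness. The letter $C$ denotes an absolute constant that may change from line to line.

Figure 2.1 gives the algorithm of TM, with their minimum end-node size $n_{\rm end}$ written as a free parameter $k=k_\nu$. It is closely related to the relaxed $k$-d tree of Duch, Estivill-Castro and Martínez (1998).

**Figure 2.1 Random partitioning, starting from $\mathbb R^d$.**

> 1. Let $m$ be the number of sampled units in the current box. If $m<2k$, the box is an end node.
> 2. Otherwise draw $l$ uniformly from $\{1,\dots,d\}$ and, independently, $r$ uniformly from $\{k,\dots,m-k\}$.
> 3. Let $v$ be the $r$-th smallest sampled value of $x_l$ in the box. Cut the box into $\{x_l\le v\}$ and $\{x_l>v\}$, and repeat on both parts.

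TM give no rule for tied values. We break ties by attaching independent uniform marks to the coordinates of every unit and of $\mathbf X$. This amounts to running the algorithm on the distributional transform of each coordinate (Rüschendorf, 2009). The transformed coordinate is uniform, determines the original one, and turns $\{x_l\le v\}$ into a set of the same form, all almost surely. We may therefore assume in the proofs that ties do not occur.

Let $Q$ be the resulting partition and $B(\mathbf x)$ the box containing $\mathbf x$. The tree estimate is the Hájek mean

$$\tilde\mu(\mathbf x)=\frac{\sum_{i\in S}\pi_i^{-1}Y_i\,\mathbb I_{\{\mathbf X_i\in B(\mathbf x)\}}}{\sum_{i\in S}\pi_i^{-1}\,\mathbb I_{\{\mathbf X_i\in B(\mathbf x)\}}}.\tag{2.1}$$

All estimates are set to zero if $S$ is empty.

For $0<c\le1$, let $\omega_\nu(c)=E_\xi[N^{-1}\#\{i:\pi_i<cn/N\}]$. We use two conditions.

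**Condition A:** $\lim_{c\downarrow0}\limsup_{\nu\to\infty}\omega_\nu(c)=0$.

**Condition B:** For a nonrandom $D=D_\nu\ge1$, with $\xi$-probability 1,

$$\operatorname{Var}_p\Big(\sum_{i\in S}a_i\Big)\le D\sum_{i\in U}\pi_ia_i^2\qquad\text{for all real }a_1,\dots,a_N.$$

Condition A weakens Condition 2 of TM, which bounds every $N\pi_i/n$ away from zero. Condition B bounds a design effect. It holds in the following cases.

- For Poisson sampling, $D=1$.
- For fixed-size designs with $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$, the Sen–Yates–Grundy formula gives $D=2$.
- If $|\pi_{ij}/(\pi_i\pi_j)-1|\le K/n$ for $i\ne j$, the Cauchy–Schwarz inequality gives $D=1+K$.
- Suppose clusters are drawn by a design with constant $D_1$ and subsampled independently, with at most $b$ units taken from each. Then $D=D_1b$. Indeed, if $T_g$ is the subsample total in cluster $g$, the variance is at most $D_1\sum_g\pi_gE[T_g^2]\le D_1b\sum_U\pi_ia_i^2$.

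The third case contains Condition 3 of TM, which has $K/N$ in place of $K/n$. Their version excludes simple random sampling with $n/N\to0$, for which $|\pi_{ij}/(\pi_i\pi_j)-1|=(N-n)/\{n(N-1)\}$.

Condition 5 of TM reads $E_p[\delta_i\delta_j\mid Q]=\pi_{ij}$. With continuous predictors, each cut point identifies a sampled unit, so two units that supply cut points have $E_p[\delta_i\delta_j\mid Q]=1$. The condition thus fails unless these units were selected with certainty. The next result takes its place. For $D\le k\le n$, put

$$\varepsilon=\sqrt{D/k}\,\log(ek/D).$$

**Proposition 2.1.** *Fix a finite population without ties, a design satisfying the inequality in Condition B, and numbers $a_i\in[0,1]$. If $D\le k\le n$, then, averaging over the sample and the cuts,*

$$E\sum_{B\in Q}\Big|\sum_{i\in U:\,\mathbf x_i\in B}(\delta_i-\pi_i)a_i\Big|\le Cn\varepsilon.\tag{2.2}$$

For a fixed partition into $n/k$ boxes, the Cauchy–Schwarz inequality gives the bound $n\sqrt{D/k}$. The extra factor in (2.2) does not involve $n$, $N$ or $d$.

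To pass to the super-population, let $P$ be the law of $(Y,\mathbf X)$ and define

$$\tilde Pf=\frac1N\sum_{i\in S}\frac{f(Y_i,\mathbf X_i)}{\pi_i},\qquad \Delta(f)=\sum_{B\in Q}\big|(\tilde P-P)(f\mathbb I_B)\big|,$$

$$\eta(c)=\frac\varepsilon c+\omega(c)+\sqrt{\frac{\log(2dk)}k},\qquad \eta=\inf_{0<c\le1}\eta(c).$$

For fixed $d$, Condition A and $k/D\to\infty$ imply $\eta\to0$.

**Corollary 2.1.** *If Condition B holds and $D\le k\le n$, then $E\Delta(f)\le C\eta$ for every measurable $f$ with values in $[0,1]$.*

## 3. Consistent forest models

### 3.1 The forest as a convex combination

Grow $M\ge2$ trees, with estimates $\tilde\mu_j(\mathbf x)$ and simple average $\bar\mu(\mathbf x)$. TM give tree $j$ a weight $\lambda_j(\mathbf x)$ proportional to $(1+\tilde V_j(\mathbf x))^{-1}$, where $\tilde V_j$ is the survey-weighted variance in the end node and $\sum_j\lambda_j=1$. Their bias-corrected forest is

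$$\mathcal F=\sum_{j=1}^M\lambda_j\tilde\mu_j-\frac M{M-1}\sum_{j=1}^M\Big(\lambda_j-\frac1M\Big)(\tilde\mu_j-\bar\mu).\tag{3.1}$$

The second sum equals $\sum_j\lambda_j\tilde\mu_j-\bar\mu$. Hence

$$\mathcal F=\sum_{j=1}^M\frac{1-\lambda_j}{M-1}\,\tilde\mu_j=\bar\mu+\frac{\bar\mu-\sum_j\lambda_j\tilde\mu_j}{M-1}.\tag{3.2}$$

So the correction nearly cancels the weighting, and leaves a convex combination with coefficients at most $2/M$. By Jensen's inequality, for $r\ge1$,

$$|\mathcal F(\mathbf x)-h(\mathbf x)|^r\le\frac2M\sum_{j=1}^M|\tilde\mu_j(\mathbf x)-h(\mathbf x)|^r.\tag{3.3}$$

We use only that the $\lambda_j$ are nonnegative and sum to one. The results therefore also cover the simple average.

### 3.2 A necessary and sufficient condition

Let $\mathcal F^\gamma$ be the forest computed from the trimmed responses $Y^\gamma=\max\{-\gamma,\min(Y,\gamma)\}$. Trimming of this kind is used by Gordon and Olshen (1980) and Toth and Eltinge (2011). Our main result follows.

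**Proposition 3.1.** *Fix $d$ and sequences $n_\nu$, $k_\nu$ and $D_\nu$, and consider the requirement*

$$k_\nu/D_\nu\to\infty\qquad\text{and}\qquad k_\nu/n_\nu\to0.\tag{3.4}$$

*If (3.4) holds, then the following are true for every $\xi$ and every sequence of designs satisfying Conditions A and B.*

*(a) If $E_\xi|Y|<\infty$ and $M$ is fixed, or more generally $M_\nu\eta_\nu\to0$, then*

$$\mathcal F(\mathbf X)-h(\mathbf X)\to_p0.$$

*(b) Let $1\le r<\infty$ and $E_\xi|Y|^r<\infty$, and let $\gamma_\nu\to\infty$ with $\gamma_\nu^r\eta_\nu\to0$. Then*

$$\sup_{M\ge2}E|\mathcal F^{\gamma_\nu}(\mathbf X)-h(\mathbf X)|^r\to0.$$

*For bounded $Y$, this holds for $\mathcal F$ itself.*

*Conversely, suppose (3.4) fails. Then there are a model with binary $Y$, population sizes, and equal-probability designs satisfying Conditions A and B, such that $\mathcal F(\mathbf X)-h(\mathbf X)\not\to_p0$ for every sequence $M_\nu\ge2$.*

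**Table 3.1 Requirements for consistency in probability.**

| | TM, Proposition 3.1 | Proposition 3.1(a) |
|---|---|---|
| Moment of $Y$ | Fourth | First |
| Dependence in the design | Pairwise, $O(1/N)$ | Condition B, with $D$ allowed to grow |
| Sampling fraction | $N/n=o(\sqrt n)$ | Unrestricted |
| Partition unrelated to selection | Assumed | Not needed |
| Shrinking boxes | Assumed | Not assumed |
| End-node size | $\sqrt n\ll k\ll n$ | $D\ll k\ll n$, also necessary |

Part (a) also covers a constant in TM's Condition 3 that depends on the realized populations. In that case let $D\to\infty$ with $D=o(k)$. Condition B then fails only on an event of vanishing probability, where the design can be replaced by Poisson sampling without affecting the conclusion.

TM word their conclusion for all $\mathbf x$. It rests, through Toth and Eltinge (2011), on a theorem of Gordon and Olshen (1980) that averages over the predictor distribution. Since $h$ is determined only up to a null set, we state consistency in that averaged sense. Convergence at each atom of $\mathbf X$ follows.

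### 3.3 Rate of convergence

**Proposition 3.2.** *Suppose Condition B holds, $D\le k\le n$, $Y\in[0,1]$ and $\mathbf X\in[0,1]^d$. Suppose also that $|h(\mathbf x)-h(\mathbf x')|\le\sum_lL_l|x_l-x_l'|$, and put $L=\sum_lL_l$. For all $M\ge2$ and $0<c\le1$,*

$$E|\mathcal F(\mathbf X)-h(\mathbf X)|\le C(1+L)\,\eta(c)+\frac{CL}c\Big(\frac kn\Big)^{2/(5d+2)}.\tag{3.5}$$

If $d$ and $c$ are fixed and all $\pi_i\ge cn/N$, then $\eta(c)=O(\varepsilon)$. Taking $k$ of order $D(n/D)^{4/(5d+6)}$ bounds the error by a multiple of

$$(n/D)^{-2/(5d+6)}\log(en/D).$$

The predictors need not have a density.

## 4. Performance with small end nodes

The first result shows that the term $\varepsilon$ in (3.5) can be improved by at most its logarithm, even when $h$ is constant.

**Proposition 4.1.** *Let $D\ge1$, $k\le n/12$ and $N=4n$. Let $\mathbf X=(T,\dots,T)$ with $T$ uniform on $[0,1]$, and let $Y$ be an independent Bernoulli$(1/2)$ variable. There is a design with all $\pi_i=1/4$, satisfying Condition B, such that for every $M\ge2$,*

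$$\Pr\{\mathcal F(\mathbf X)-h(\mathbf X)\ge\theta/4\}\ge c_0,\qquad\theta=\min\Big\{\frac12,\sqrt{\frac D{48k}}\Big\},$$

*where $c_0>0$ is an absolute constant.*

One might hope that with well-spread predictors, many trees would compensate for bounded end nodes. Under informative sampling they need not, because every tree carries the classical bias of a ratio estimator (Cochran, 1977).

**Proposition 4.2.** *Let $\mathbf X$ have any distribution, and let $Y$ be an independent Bernoulli$(1/2)$ variable. Under Poisson sampling with $\pi_i=n(1+Y_i)/(2N)$, for every $\mathbf x$,*

$$E[\mathcal F(\mathbf x)\mid S\ne\emptyset]-\frac12\ \ge\ \frac1{36k}-\frac1{M-1}.$$

The simulations of TM use $k=5$ and $M=500$. With those settings, the bias in this example exceeds $0.0035$ at every sample size. Their general rule $k=\max(5,\lfloor10^{-7}n\rfloor)$ also violates (3.4), since $k/n\not\to0$. For bounded $D$, the choice $k=\max(5,\lceil\log n\rceil)$ suffices.

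## 5. Conclusions

The forest of TM is universally design consistent exactly when its end nodes are large relative to the design effect and small relative to the sample. The randomness of the cuts controls the dependence between the partition and the sample, so this dependence need not be assumed away.

Some questions remain. The rate in Section 3.3 is slower than the minimax rate for Lipschitz regression with independent data, and we do not claim that its exponent is optimal for this algorithm. We do not know whether the logarithm in (2.2) is needed. For unbounded responses and a rapidly growing number of trees, our result requires trimming.

## Appendix

### Proofs and auxiliary results

To prove Proposition 2.1, we show that inserting one unit changes the expected error of a tree only slightly. This lets us replace the cuts, one at a time as in Lindeberg's method, by cuts that do not depend on the sample. The insertion coupling resembles that for randomized search trees (Martínez and Roura, 1998). Hara and Yoshida (2023) study a related notion of stability for decision trees.

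Until the end of that proof, the population and the $a_i$ are fixed. If $k<2D$, then $\varepsilon\ge2^{-1/2}$ and the left side of (2.2) is at most $2n$. We therefore assume $k\ge2D\ge2$. For $A\subset U$, put

$$s(A)=\sum_A\delta_i,\qquad\pi(A)=\sum_A\pi_i,\qquad\rho(A)=\sum_A(\delta_i-\pi_i)a_i,$$

and let $A^-_{lv}=\{i\in A:x_{il}\le v\}$ and $A^+_{lv}=A\setminus A^-_{lv}$.

**Lemma 6.1.** *For nonrandom $A$, numbers $b_i\in[0,1]$ and $t\ge\max\{\pi(A),D\}$,*

$$E_p\max_v\Big|\sum_{i\in A^-_{lv}}(\delta_i-\pi_i)b_i\Big|\le C\sqrt{Dt}\,\log(2t/D).$$

**Proof of Lemma 6.1.** We use the Rademacher–Menshov argument. Order $A$ by $x_l$ and form consecutive groups, closing a group as soon as its $\pi$-mass reaches $D$. There are $J\le2t/D$ groups, each of mass at most $2D$.

Let $K=1+\lfloor\log_2J\rfloor$. An initial segment of groups is a disjoint union of dyadic runs of groups, at most one from each of $K$ levels. Its squared sum is thus at most $K$ times the total of the squared sums of all dyadic runs. By Condition B, each level contributes at most $Dt$ to the expectation of this total. The maximum over such segments therefore has expectation at most $K\sqrt{Dt}$.

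A part of a group $G$ contributes at most $\max\{s(G),\pi(G)\}\le2D+|s(G)-\pi(G)|$ in absolute value. Condition B gives $E_p\max_G|s(G)-\pi(G)|^2\le Dt$. The total is at most $(K+3)\sqrt{Dt}$. ∎

Now fix $S$. When $m=s(A)\ge2k$, let $V_l(A)$ be the set of the $m-2k+1$ admissible cut points in coordinate $l$. Write $z_+=\max(z,0)$ and define, recursively in $m$,

$$W(A)=\begin{cases}\dfrac1d\displaystyle\sum_l\max_v\big\{\rho(A^-_{lv})_++\rho(A^+_{lv})_+\big\},&m<3k,\\[3mm]\dfrac1d\displaystyle\sum_l\frac1{m-2k+1}\sum_{v\in V_l(A)}\big\{W(A^-_{lv})+W(A^+_{lv})\big\},&m\ge3k.\end{cases}$$

Since $\rho(A)_+\le s(A)$, induction gives $0\le W(A)\le s(A)$. A node with $m<3k$ is cut at most once, along a uniform coordinate. Identifying boxes with the population units they contain, another induction gives

$$E\Big[\sum_{B\in Q}\rho(B)_+\,\Big|\,S\Big]\le W(U).\tag{6.1}$$

**Lemma 6.2.** *Let $i\notin A$, $m=s(A)$ and $\phi(m)=1+32\log\max(1,m/k)$. Then*

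$$|W(A\cup\{i\})-W(A)|\le\begin{cases}\pi_i,&i\notin S,\\ \phi(m)+3k\,\mathbb I_{\{m=3k-1\}},&i\in S.\end{cases}$$

**Proof of Lemma 6.2.** We use induction on $m$.

Suppose $i\notin S$. If $m<3k$, then for each $(l,v)$ one value of $\rho$ changes, by at most $\pi_i$. If $m\ge3k$, the admissible cuts are unchanged and $i$ joins one part of each, so the induction hypothesis applies.

Suppose $i\in S$. If $m\le3k-2$, the change is likewise at most 1. If $m=3k-1$, both values of $W$ lie in $[0,3k]$.

Now let $m\ge3k$ and $q=m-2k+1>k$. A cut that leaves at least $k$ sampled units on each side still does so after the insertion. Hence $V_l(A\cup\{i\})$ consists of $V_l(A)$ and exactly one more point. The terms averaged in $W(A\cup\{i\})$ lie in $[0,m+1]$. Dropping the extra point therefore changes their average by at most $(m+1)/(q+1)\le3$.

For the cut of rank $r$ in $V_l(A)$, let $m'\in\{r,m-r\}$ be the sample count of the part of $A$ that $i$ joins. Then $k\le m'<m$. At most two of the $q$ ranks give $m'=3k-1$. Also, the average of $m'$ is at most that of $\max(r,m-r)$, which is at most $m/2+q/4\le3m/4$. By the induction hypothesis and Jensen's inequality, the change is at most

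$$3+\frac{6k}q+1+32\log\frac{3m}{4k}\le\phi(m)+9-32\log\frac43\le\phi(m).\qquad∎$$

For a set $A$ with $t=\pi(A)\ge5k/2$, define a *reference cut* as follows. Draw $l$ uniformly, draw $u$ uniformly on $(k,t-k)$, and cut at the smallest $v$ with $\pi(A^-_{lv})\ge u$. Denote the two parts by $A^\pm$ and expectation over this cut by $E^\circ$. The reference cut does not depend on $S$. Put $w(A)=E_pW(A)$.

**Lemma 6.3.** *If $t=\pi(A)\ge k/2$, then*

$$w(A)\le\mathbb I_{\{t\ge5k/2\}}\,E^\circ[w(A^-)+w(A^+)]+C\varepsilon k\,(t/k)^{3/4}.$$

*If $t<k/2$, then $w(A)\le C\varepsilon k$.*

**Proof of Lemma 6.3.** Let $m=s(A)$ and

$$\Gamma_l=1+\max_v|s(A^-_{lv})-\pi(A^-_{lv})|+\max_v|\rho(A^-_{lv})|,\qquad\Gamma=\frac1d\sum_l\Gamma_l.$$

If $m<3k$, then $W(A)\le3\Gamma$, because $\rho(A^+_{lv})=\rho(A)-\rho(A^-_{lv})$. If $m>6t/5$, then $W(A)\le m\le6(m-t)\le6\Gamma$.

In the remaining case $3k\le m\le6t/5$, so $t\ge5k/2$. Put $G_l(v)=W(A^-_{lv})+W(A^+_{lv})$. As $v$ increases, units move one at a time from the right part to the left. The sample count of each part crosses between $3k-1$ and $3k$ at most once. By Lemma 6.2, the total variation of $G_l$ is at most

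$$2\{t+m\phi(m)+3k\}\le Ct\log(e+t/k).\tag{6.2}$$

Let $\langle z\rangle$ be $z$ truncated to $[0,1]$. Given $l$, the actual and reference cut points have distribution functions

$$F_l(v)=\Big\langle\frac{s(A^-_{lv})-k+1}{m-2k+1}\Big\rangle,\qquad F_l^\circ(v)=\Big\langle\frac{\pi(A^-_{lv})-k}{t-2k}\Big\rangle.$$

For $q,q'>0$ we have $|\langle z/q\rangle-\langle z/q'\rangle|\le|q-q'|/\max(q,q')$, and so

$$|\langle z/q\rangle-\langle z'/q'\rangle|\le(|z-z'|+|q-q'|)/q'.$$

Since $t-2k\ge t/5$, it follows that $\sup_v|F_l-F_l^\circ|\le10\Gamma_l/t$. Summation by parts and (6.2) now give

$$\Big|\int G_l\,dF_l-\int G_l\,dF_l^\circ\Big|\le C\Gamma_l\log(e+t/k).$$

The average over $l$ of the first integral is $W(A)$. As $W\ge0$, in all three cases

$$W(A)\le\mathbb I_{\{t\ge5k/2\}}\,E^\circ[W(A^-)+W(A^+)]+C\Gamma\log(e+t/k).$$

Apply $E_p$, which commutes with $E^\circ$. If $y=t/k\ge1/2$, then $t\ge D$, and Lemma 6.1 bounds the expectation of the last term by

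$$C\sqrt{Dt}\,\log(2t/D)\log(e+y)\le C\varepsilon k\sqrt y\,(1+\log2y)\log(e+y)\le C\varepsilon k\,y^{3/4}.$$

If $t<k/2$, apply Lemma 6.1 with $k$ in place of $t$. ∎

**Proof of Proposition 2.1.** We have $\sum_B|\rho(B)|=2\sum_B\rho(B)_+-\rho(U)$ and $E_p\rho(U)=0$. By (6.1), it suffices to show that $w(U)\le Cn\varepsilon$. If $\pi(U)<k/2$, this follows from Lemma 6.3 and $k\le n$.

Otherwise grow a tree from $U$ by reference cuts, stopping at nodes of mass below $5k/2$. Each cut has $u\le\pi(A^-)<u+1$, so both parts have mass at least $k-1\ge k/2$. The tree is therefore finite. With $y_A=\pi(A)/k$, iterating Lemma 6.3 gives

$$w(U)\le C\varepsilon k\,E^\circ\sum_{\text{nodes }A}y_A^{3/4}.\tag{6.3}$$

The end nodes have $y_A\ge1/2$, so they contribute at most $2\sum y_A\le2n/k$ to the sum.

At an internal node of mass $t$, consider the gain $y_{A^-}^{3/4}+y_{A^+}^{3/4}-y_A^{3/4}\ge0$. With probability at least $1/2$ we have $u\in[t/4,3t/4]$. Since $t\ge5$, both parts then have mass at least $t/20$. The expected gain is thus at least $c_1y_A^{3/4}$, where

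$$c_1=\tfrac12\{(1/20)^{3/4}+(19/20)^{3/4}-1\}>0.$$

The gains telescope, and their total is at most the contribution of the end nodes. Hence the internal nodes contribute at most $2n/(c_1k)$ in expectation. Substituting in (6.3) completes the proof. ∎

From here on the population is random.

**Proof of Corollary 2.1.** Let $P_N$ be the empirical law of the population, write $f_i=f(Y_i,\mathbf X_i)$, and fix $c$. Apply Proposition 2.1 conditionally on the population, with $a_i=cnf_i/(N\pi_i)$ if $\pi_i\ge cn/N$ and $a_i=0$ otherwise. Each omitted unit contributes at most $(\delta_i/\pi_i+1)/N$. Therefore

$$E\sum_B|(\tilde P-P_N)(f\mathbb I_B)|\le C\varepsilon/c+2\omega(c).$$

It remains to bound $\sum_B|(P_N-P)(f\mathbb I_B)|$, which never exceeds 2. By Chebyshev's inequality, $\Pr(|S|>2n)\le D/n\le\varepsilon$. Outside this event, $Q$ has at most $q=\lfloor2n/k\rfloor$ boxes. The sum is then at most $\sup_g(P_N-P)(fg)$, where $g$ ranges over the $\pm1$-valued functions that are constant on the boxes of some tree with $q$ end nodes, empty nodes allowed.

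We count the vectors $(g(\mathbf X_i))_{i\le N}$. There are at most $4^q$ tree shapes, $d^q$ choices of coordinates, $2^q$ choices of signs and $\binom{N+q}q$ choices of end-node counts. The counts fix how many points go left at every node, so these data determine the vector. The number of vectors is therefore at most $\{8de(1+N/q)\}^q$.

We use two standard facts (Boucheron, Lugosi and Massart, 2013). The expected supremum of an empirical process is at most twice that of its Rademacher version. The expected maximum of the Rademacher sums of $J$ vectors of norm at most $\sqrt N$ is at most $\sqrt{2N\log J}$. Together they give

$$E\sup_g(P_N-P)(fg)\le2\sqrt{\frac{2q}N\log\{8de(1+N/q)\}}\le C\sqrt{\frac{\log(2dk)}k}.$$

The last step holds because $q/N\le2/k$ and $z\log\{8de(1+1/z)\}$ is increasing. Add the bounds and take the infimum over $c$. ∎

Put $\alpha=2/(5d+2)$. For a function $g$ of the predictors, let $g_Q$ be its $P$-average on each box of $Q$, taken to be zero on null boxes. Norms are those of $L^r(P)$.

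**Lemma 6.4.** *Suppose Condition B holds and $D\le k\le n$. For every half-space $H=\{x_l\le v\}$ and $0<c\le1$,*

$$E\|\mathbb I_H-(\mathbb I_H)_Q\|_1=E\sum_B\frac{2P(B\cap H)P(B\setminus H)}{P(B)}\le C\eta(c)+\frac Cc\Big(\frac kn\Big)^\alpha.$$

**Proof of Lemma 6.4.** Fix the sample. To a node with $a$ sampled units in $H$ and $b$ outside, assign the potential $\sqrt{ab}$. This is the splitting index of Kearns and Mansour (1999). By the Cauchy–Schwarz inequality, no cut increases the total potential.

After a cut in coordinate $l$ at rank $r$, the square of the total potential of the two parts is $(a-r)b$ if $r\le a$, and $a(r-a)$ if $r>a$. Its average over $r$ is at most $ab/2$, by the following cases.

- If $a,b\ge k$, then $a-r$ averages $(a-k)/2$ over $r\le a$, and $r-a$ averages $(b-k+1)/2$ over $r>a$ when such ranks exist.
- If $a<k$, then always $r>a$, and $r-a$ averages $(b-a)/2$.
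- If $b<k$, then always $r<a$, and $a-r$ averages $(a-b)/2$.

A random cut thus multiplies the expected potential by at most $1-(1-2^{-1/2})/d\le2^{-2/(5d)}$. The end nodes of depth at least $j$ therefore have expected total potential at most $2^{-2j/(5d)}|S|$. There are at most $2^j$ other end nodes, each with potential at most $k$. Taking $j=\lceil(1-\alpha)\log_2(n/k)\rceil$ gives

$$E\sum_B\min\{s(B\cap H),s(B\setminus H)\}\le2^{-2j/(5d)}n+2^jk\le3n(k/n)^\alpha.$$

Each sampled unit with $\pi_i\ge cn/N$ has $\tilde P$-mass at most $1/(cn)$. The other units have expected total $\tilde P$-mass $\omega(c)$. Hence

$$E\sum_B\min\{P(B\cap H),P(B\setminus H)\}\le E\Delta(\mathbb I_H)+E\Delta(1-\mathbb I_H)+\omega(c)+\frac3c\Big(\frac kn\Big)^\alpha.$$

Each term in the statement is at most twice the corresponding minimum. Corollary 2.1 finishes the proof. ∎

**Lemma 6.5.** *Under Conditions A and B and (3.4), $E\|g-g_Q\|_r^r\to0$ for every function $g\in L^r(P)$ of the predictors, $1\le r<\infty$.*

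**Proof of Lemma 6.5.** For $g=\mathbb I_H$ and $r=1$, let $\nu\to\infty$ and then $c\downarrow0$ in Lemma 6.4.

The map $g\mapsto g_Q$ is a linear contraction on every $L^r(P)$. Thus $\|g-g_Q\|_1\le2\|g-g'\|_1$ whenever $g'$ is constant on boxes. For an orthant indicator $g=\prod_l\mathbb I_{H_l}$, the choice $g'=\prod_l(\mathbb I_{H_l})_Q$ gives

$$E\|g-g_Q\|_1\le2\sum_lE\|\mathbb I_{H_l}-(\mathbb I_{H_l})_Q\|_1\to0.$$

Boundedness extends this to every $r$. Linear combinations of orthant indicators are dense in $L^r(P)$, so the contraction property gives the general case. ∎

**Lemma 6.6.** *Let $\tilde\mu^\gamma$ be the tree estimate based on $Y^\gamma$, and let $h^\gamma(\mathbf x)=E_\xi[Y^\gamma\mid\mathbf x]$. If Condition B holds and $D\le k\le n$, then $E\|\tilde\mu^\gamma-h^\gamma_Q\|_1\le C\gamma\eta$.*

**Proof of Lemma 6.6.** Put $f=(Y^\gamma+\gamma)/(2\gamma)$. On a box $B$, the rescaled estimate $z=(\tilde\mu^\gamma+\gamma)/(2\gamma)$ lies in $[0,1]$ and satisfies $z\tilde P(B)=\tilde P(f\mathbb I_B)$. Hence

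$$|zP(B)-P(f\mathbb I_B)|\le|(\tilde P-P)(B)|+|(\tilde P-P)(f\mathbb I_B)|.$$

Summing over boxes gives $\|\tilde\mu^\gamma-h^\gamma_Q\|_1\le2\gamma\{\Delta(1)+\Delta(f)\}$. Apply Corollary 2.1. ∎

**Proof of Proposition 3.1.** Write

$$\tilde\mu^\gamma-h=(\tilde\mu^\gamma-h^\gamma_Q)+(h^\gamma-h)_Q+(h_Q-h).\tag{6.4}$$

*Part (b).* By Lemma 6.6, the $r$-th absolute moment of the first term is at most $C(2\gamma)^r\eta\to0$. That of the second is at most $E_\xi|Y-Y^\gamma|^r\to0$. That of the third tends to zero by Lemma 6.5. Now apply (3.3). A bounded response is eventually unaffected by trimming.

*Part (a).* Call a box *thin* if $\tilde P(B)<P(B)/2$. The thin boxes of a tree have total $P$-mass at most $2\Delta(1)$. On every other box,

$$P(B)\,|\tilde\mu-\tilde\mu^\gamma|\le2\tilde P(|Y-Y^\gamma|\mathbb I_B).$$

The right sides have a total expectation of at most $2E_\xi|Y-Y^\gamma|$. For fixed $\gamma$, (6.4) then gives

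$$R_\nu:=E\big[|\tilde\mu(\mathbf X)-h(\mathbf X)|\,\mathbb I_{\{B(\mathbf X)\text{ not thin}\}}\big]\le3E_\xi|Y-Y^\gamma|+C\gamma\eta+E\|h_Q-h\|_1.$$

Letting $\nu\to\infty$ and then $\gamma\to\infty$ shows that $R_\nu\to0$. The probability that $\mathbf X$ lies in a thin box of some tree is at most $CM\eta$. By (3.3) and Markov's inequality, for every $\tau>0$,

$$\Pr\{|\mathcal F(\mathbf X)-h(\mathbf X)|>\tau\}\le CM\eta+2R_\nu/\tau\to0.$$

*Converse.* First suppose that $k\ge\beta n$ along a subsequence, with $0<\beta\le1$. Take a census with $N=n$, let $\mathbf X$ be uniform on $[0,1]^d$, and let $Y=\mathbb I_{\{X_1\le\beta/2\}}$. Along the subsequence every end node has at least $\beta n$ units. By (3.2),

$$\sup_{\mathbf x}\mathcal F(\mathbf x)\le\frac1{\beta n}\sum_UY_i\to_p\frac12,$$

whereas $h(\mathbf X)=1$ with probability $\beta/2$.

Otherwise $k/n\to0$ and $k/D$ is bounded along a subsequence. Proposition 4.1, proved below, then applies with $\theta$ bounded away from zero on that subsequence. ∎

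**Proof of Proposition 3.2.** Let $H_{lv}=\{x_l\le v\}$. Since $|x_l-x_l'|=\int_0^1|\mathbb I_{H_{lv}}(\mathbf x)-\mathbb I_{H_{lv}}(\mathbf x')|\,dv$,

$$\begin{aligned}\|h-h_Q\|_1&\le\sum_B\frac1{P(B)}\int_B\!\int_B|h(\mathbf x)-h(\mathbf x')|\,dP\,dP\\&\le\sum_lL_l\int_0^1\sum_B\frac{2P(B\cap H_{lv})P(B\setminus H_{lv})}{P(B)}\,dv.\end{aligned}$$

Combine Lemma 6.4, Lemma 6.6 with $\gamma=1$, and (3.3). ∎

**Proof of Proposition 4.1.** Sort the population by $T$ and divide it into consecutive blocks of $b=48k$ units, the last possibly shorter. Give each block an independent uniform sign $\sigma$. Given the signs, select units independently with probabilities $\{1+\sigma\theta(2Y_i-1)\}/4$. Then $\pi_i=1/4$. Conditioning on the signs and using the Cauchy–Schwarz inequality within blocks,

$$\operatorname{Var}_p\Big(\sum_Sa_i\Big)\le\frac{3+\theta^2b}{16}\sum_Ua_i^2\le\frac{3+D}4\sum_U\pi_ia_i^2.$$

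So Condition B holds.

Now average over the responses as well. Indexed by rank, the $\delta_i$ are independent Bernoulli$(1/4)$ variables, independent of the signs and the predictors. Given all of these, the sampled responses are independent Bernoulli$((1+\sigma\theta)/2)$ variables.

Consider the event on which the following three things happen.

- The point $\mathbf X$ lies between the first $16k$ and the last $16k$ units of a complete block. This has probability $\lfloor N/b\rfloor(16k+1)/(N+1)\ge1/12$.
- That block has $\sigma=1$. This has conditional probability $1/2$.
- Each of those two sets of $16k$ units contains at least $2k$ sampled units. By Chebyshev's inequality each fails with probability at most $3k/(2k+1)^2\le1/3$, so this has conditional probability at least $4/9$.

On this event, take the $2k$ sampled units nearest to $\mathbf X$ on each side. Their responses are independent with mean $(1+\theta)/2$. A box meets the diagonal in an interval, so the sampled units of any end node containing $\mathbf X$ form a run of at least $k$ of these $4k$ units.

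Let $Z_j$ be the centered partial sums of the $4k$ responses. If $\max_j|Z_j|\le\theta k/8$, every such run has mean at least $1/2+\theta/4$. By (3.2), so does $\mathcal F(\mathbf X)$.

Since $D\ge1$, we have $\theta k/8\ge\sqrt k/56$. The summands are bounded and have variance in $[3/16,1/4]$. For any sequence of values of $\theta$, Donsker's theorem for triangular arrays gives

$$\liminf_{k\to\infty}\Pr\Big\{\max_j|Z_j|\le\frac{\sqrt k}{56}\Big\}\ge\Pr\Big\{\sup_{0\le t\le1}|\mathbb B_t|<\frac1{56}\Big\}>0,$$

where $\mathbb B$ is standard Brownian motion. This is a uniform lower bound for all $k$ beyond some absolute $k_0$. For $k\le k_0$, all $4k$ responses equal one with probability at least $2^{-4k_0}$, and then $\mathcal F(\mathbf X)=1$. ∎

**Proof of Proposition 4.2.** Given $S$, the predictors and the trees, the sampled responses are independent Bernoulli$(2/3)$ variables. Consider an end node with $m<2k$ sampled units, of which a proportion $z$ have $Y=1$. Its Hájek mean is $\psi(z)=z/(2-z)$.

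We have $\psi(2/3)=1/2$ and $\psi''\ge1/2$ on $[0,1]$. Taylor's formula gives

$$E\psi(z)\ge\frac12+\frac14\operatorname{Var}(z)=\frac12+\frac1{18m}\ge\frac12+\frac1{36k}.$$

The same bound holds for the expectation of $\bar\mu(\mathbf x)$. Finally, $|\mathcal F-\bar\mu|\le1/(M-1)$ by (3.2). ∎
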